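# Dwell-time bounds for online stabilization of unknown switched linear systems from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time switched linear systems with measured state and hidden switching signal, whose $p$ modes are known from data up to an error $\delta$. The data are assumed informative for uniform stabilization, with decay rate $\lambda$ and a bound $\Gamma$ on the system matrices, gains and Lyapunov matrices. We design a controller that achieves exponential input-to-state stability once the average dwell time exceeds a constant multiple of

$$R(p,\delta)=1+\delta^2p+\ln\Big(1+\frac{\ln p}{\ln(\mathrm e+1/(\delta^2p))}\Big).$$

The constant does not depend on $p$, $\delta$ or the dimensions. The modes need not be controllable or distinguishable, and switches may occur during mode detection. If the system matrices may drift within the sets consistent with the data, and $\lambda\ge1/2$, $\Gamma\ge3$, then no deterministic controller improves this order in the worst case. For modes without drift, we prove a lower bound on the overshoot instead.

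## I. Introduction

Stabilizing each mode of a switched system is enough when the switches are visible and rare on average [3], [4]. When they are hidden, the controller must search for a suitable feedback after each switch, and the state may grow in the meantime. The search is harder when the modes are known only through noisy measurements, since model errors can mask the response to a test input.

Eising, Liu, Martínez and Cortés [1] approach this problem through data informativity [5]. Their controller alternates between mode detection and stabilization, and their main result [1, Thm. IV.1] gives convergence to a neighborhood of the origin. It requires exact data, controllable modes, pairwise incompatible data sets, and no switches during detection. Its timing conditions are imposed on the phases of the controller. The sequel [2] admits noise with a known bound and obtains asymptotic stability without noise, but still assumes incompatible data and no switches during detection. The works [6], [7] recompute the feedback from online data under sufficiently slow switching.

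In supervisory control, stability under hidden switching that is slow on average is established in [8]–[10]. For a plant that does not switch, with exact and separated candidate models and Gaussian noise, Sun and Jadbabaie find the matching controller in $O(p\log^2p)$ steps [11]. They need only polylogarithmically many steps when all models can be evaluated from one trajectory [12]. To our knowledge, this literature does not determine how the required dwell time depends on the number of modes and the model error.

This paper addresses that dependence. Of the assumptions in [1], we keep informativity for uniform stabilization, and we fix the decay rate and a bound on the matrices involved. We show that an average dwell time of order $R(p,\delta)$, imposed on the switching signal itself, yields exponential input-to-state stability (ISS). The data may be noisy and mutually compatible, which are the two extensions proposed in the conclusions of [1]. No bound on the online disturbance has to be known. We also prove a matching worst-case lower bound for deterministic controllers, when $\lambda\ge1/2$, $\Gamma\ge3$, the dimensions may grow with $p$, and the matrices may drift within the consistent sets. In that setting, as $p\to\infty$, the required dwell time is

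- bounded if $\delta\le p^{-1/2-\alpha}$ for a fixed $\alpha>0$;
- of order $\ln\ln p$ if $\delta=p^{-1/2}$;
- of order $\delta^2p$ if $\delta^2p\ge\ln\ln p$.

The two-phase architecture comes from [1], and test inputs proportional to the state appear in [2]. Discarding feedbacks that fail a decay test goes back to [13], [14]. Singular directions of differences of Markov parameters are used in [11], [12]. The new ingredients are a test input that screens on the order of $\delta^{-2}$ modes at once, and the examples showing that this cannot be improved.

Section II states the problem and Section III constructs the controller. Section IV proves the stability guarantee, Section V proves the lower bounds, and Section VI concludes.

## II. Problem formulation

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\|\cdot\|$ for the induced norm, and $e_i$ for the standard basis vectors. Consider

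$$x(t+1)=A(t)x(t)+B(t)u(t)+w(t),\qquad [A(t)\ \ B(t)]\in\Sigma_{\sigma(t)},\tag{1}$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, disturbance $w$, and switching signal $\sigma:\mathbb N\to\mathcal P=\{1,\dots,p\}$, where $p\ge2$. The controller observes only $x$. The system has *constant modes* if $[A(t)\ B(t)]$ depends on $t$ only through $\sigma(t)$, as in [1], [2]. In general, (1) also allows drift within each set $\Sigma_i$.

These sets come from data. For mode $i$, let the columns of $X^i_-$, $U^i_-$, $X^i_+$ be states, inputs and successor states from one or several experiments, and let $D^i$ stack $X^i_-$ over $U^i_-$. Given a noise level $q_i\ge0$ and a bound $\Gamma\ge1$ on the true matrices, define

$$\Sigma_i=\{Z\in\mathbb R^{n\times(n+m)}:\ \|X^i_+-ZD^i\|\le q_i,\ \|Z\|\le\Gamma\}.$$

Fix nominal models $Z_i=[A_i\ B_i]\in\Sigma_i$ and a *radius* $\delta\in(0,2\Gamma]$ such that

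$$\|Z-Z_i\|\le\delta\qquad\text{for all } i\in\mathcal P,\ Z\in\Sigma_i.$$

The choice $\delta=2\Gamma$ is always valid. If each $D^i$ has full row rank, with least singular value $s_i$, then any $\delta\ge\max_i2q_i/s_i$ is valid, because $\|(Z-Z_i)D^i\|\le2q_i$. Thus $\delta$ plays the role of a noise-to-signal ratio, cf. [2, Lem. IV.5].

**Problem 1 (Online input-to-state stabilization).** Given the data and a rate $\zeta\in(0,1)$, find a causal controller such that, for sufficiently slow switching, all solutions of (1) satisfy

$$|x(t)|\le c\,\zeta^t|x(0)|+\gamma\max_{s<t}|w(s)|\qquad\text{for all }t\in\mathbb N,$$

for some $c,\gamma>0$. Determine how slow the switching has to be.

## III. Switched controller design

The controller keeps a list of candidate modes. It does not try to identify the active one. Instead, it looks for a candidate with a similar short input response, and we first show that this is enough.

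### A. Initialization step

**Assumption 1 (Informativity for uniform stabilization).** Let $\lambda\in(0,1)$. For each $i\in\mathcal P$, there are known $K_i$, $P_i$ with $\|K_i\|\le\Gamma$ and $I\preceq P_i\preceq\Gamma^2I$ such that

$$(A+BK_i)^\top P_i(A+BK_i)\preceq\lambda^2P_i\qquad\text{for all }[A\ B]\in\Sigma_i.\tag{2}$$

This follows from [1, Assumption 1], whose decay rate is our $\lambda^2$, after scaling $P_i$ and enlarging $\Gamma$. Linear matrix inequalities for finding $K_i$ and $P_i$ are given in [1, Thm. III.2] and [2, Thm. III.2]. By (2), any product of $t$ matrices $A+BK_i$ with $[A\ B]\in\Sigma_i$ has norm at most $\Gamma\lambda^t$.

Fix $\zeta\in(\lambda,1)$, and let $\lambda<\rho<\nu<\zeta$ be equally spaced. In Sections III and IV, Assumption 1 is in force, and a *constant* is a positive number depending only on $\lambda,\Gamma,\zeta$.

For a horizon $T$, let $U$ stack $u(0),\dots,u(T-1)$. We write the stacked states $x(1),\dots,x(T)$ of the undisturbed nominal model $i$ as $F_ix(0)+G_iU$. The next result is a finite-horizon form of the small-gain argument behind robustness in the gap metric [15].

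**Lemma III.1 (Similar responses admit a common gain).** There are constants $T\in\mathbb N$, $\epsilon$ and $c_1\ge\Gamma$ such that $\|G_i-G_j\|\le\epsilon$ implies

$$\|(A_i+B_iK_j)^t\|\le c_1\rho^t\qquad\text{for all }t\in\mathbb N.$$

*Proof.* Put $\bar A_i=A_i+B_iK_i$ and $E=(A_i-A_j)+(B_i-B_j)K_i$, and define

$$\Phi_0=B_i-B_j,\qquad \Phi_l=E\bar A_i^{\,l-1}B_i\quad(l\ge1).$$

Since $\|E\|\le4\Gamma^2$, we have $\|\Phi_l\|\le4\Gamma^4\lambda^{l-1}$ for $l\ge1$.

For $l<T$ there is a second bound. Start model $i$ at zero, with $u(0)$ a unit vector and $u(l)=K_ix(l)$ for $l\ge1$. Then $|U|\le\beta:=1+\Gamma^3/(1-\lambda)$. Feed the same input sequence to model $j$, also started at zero, and let $\tilde x$ be the first state minus the second. Then $|\tilde x(l)|\le\epsilon\beta$ for $l\le T$, and

$$\tilde x(l+1)-A_j\tilde x(l)=\Phi_lu(0).$$

Hence $\|\Phi_l\|\le(1+\Gamma)\beta\epsilon$ for $l<T$. Choosing first $T$ large and then $\epsilon$ small, we obtain

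$$\theta:=\sum_{l\ge0}\rho^{-l}\|\Phi_l\|\le\frac{\rho-\lambda}{4\Gamma^2}.$$

Now let $x(t+1)=(A_i+B_iK_j)x(t)$ and $v=(K_j-K_i)x$, so that $|v|\le2\Gamma|x|$. With $d=Ex+\Phi_0v$, we have both

$$x(t+1)=\bar A_ix(t)+B_iv(t)\quad\text{and}\quad x(t+1)=\bar A_jx(t)+d(t).$$

The first identity gives $d(s)=E\bar A_i^sx(0)+\sum_{l=0}^s\Phi_lv(s-l)$. Let $\chi_t=\max_{s\le t}\rho^{-s}|x(s)|$. Then $\rho^{-s}|d(s)|\le4\Gamma^3|x(0)|+2\Gamma\theta\chi_t$ for $s\le t$. The second identity now gives

$$\chi_t\le\Gamma|x(0)|+\frac{\Gamma}{\rho-\lambda}\big(4\Gamma^3|x(0)|+2\Gamma\theta\chi_t\big).$$

The coefficient of $\chi_t$ on the right is at most $1/2$. The claim follows with $c_1=2\Gamma+8\Gamma^4/(\rho-\lambda)$. ∎

We call modes $i,j$ *close* if $\|G_i-G_j\|\le\epsilon$, and *far* otherwise. Let $H$ be the least positive integer with $c_1\rho^H\le\nu^H/2$, and let $L=\max\{T,H\}$.

The controller operates in *blocks*. A block starting from a state $x_0$ consists either of $T$ steps of an open-loop input with $|U|\le|x_0|$, or of $H$ steps of a feedback $u=K_jx$. We write $\bar w$ for the maximum of $|w|$ over the block.

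**Lemma III.2 (Estimates over one block).** There is a constant $M\ge1$ such that:

(i) $|x(t)|\le M(|x_0|+\bar w)$ throughout any block, including its final state.

(ii) If $\sigma\equiv i$ on the block, the stacked states are within $M(\delta|x_0|+\bar w)$ of those of the undisturbed nominal model $i$, started at $x_0$ under the same input rule.

*Proof.* In either type of block, $|u(t)|\le\Gamma|x(t)|+|x_0|$. Therefore

$$|x(t+1)|\le2\Gamma^2|x(t)|+\Gamma|x_0|+\bar w.$$

Iterating at most $L$ times proves (i), with a bound of the same form for $u$. In (ii), the deviation $\tilde x$ starts at zero and satisfies

$$|\tilde x(t+1)|\le2\Gamma^2|\tilde x(t)|+\delta(|x(t)|+|u(t)|)+\bar w.$$

Insert the bounds on $x$ and $u$, use $\delta\bar w\le2\Gamma\bar w$, iterate, and enlarge $M$. ∎

### B. Mode detection phase

Model errors prevent the controller from separating nearly equal predictions. The next result provides one input after which, whatever the outcome, all but a few of the remaining candidates are close to a single one.

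**Lemma III.3 (Design of the test input).** Let $Q$ be a set of $k\ge1$ modes, and let $f_i(v)=a_i+G_iv$ for $i\in Q$, with arbitrary vectors $a_i$. Let $r>0$ and

$$g\ge k\,(512\,kr^2/\epsilon^2)^{1/5}.\tag{3}$$

There is $v$ with $|v|\le1$ and the following property. If $\varnothing\ne Q'\subseteq Q$ and $|f_i(v)-f_l(v)|\le r$ for all $i,l\in Q'$, then some $j\in Q'$ is far from at most $g$ elements of $Q'$.

*Proof.* *Choice of directions.* Let $d_{ij}$ be a unit vector with $|(G_i-G_j)d_{ij}|=\|G_i-G_j\|$. Say that a vector $d$ *splits* the ordered pair $(i,l)\in Q^2$ if $|(G_i-G_l)d|>\epsilon/2$. Select vectors among the $d_{ij}$ one at a time, for as long as one of them splits more than $g/2$ pairs not split before. This produces $d_1,\dots,d_\ell$ with $\ell\le2k^2/g$. Call a pair *covered* if a selected vector splits it. By construction, no $d_{ij}$ splits more than $g/2$ uncovered pairs.

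*Choice of $v$.* Call a covered pair $(i,l)$ a *collision* if $|f_i(v)-f_l(v)|\le r$. We claim that some $v$ with $|v|\le1$ has at most $b:=4k^2r\sqrt\ell/\epsilon$ collisions. For $\ell=0$, take $v=0$. Otherwise, let

$$v=\ell^{-1/2}\sum_{s=1}^\ell\xi_sd_s,$$

where the $\xi_s$ are independent and uniform on $[-1,1]$. Then $\mathbb E|v|^2=1/3$.

Suppose $d_s$ splits $(i,l)$, and condition on all coefficients except $\xi_s$. A collision confines $\xi_s$ to an interval of length at most $4r\sqrt\ell/\epsilon$, so it has probability at most $2r\sqrt\ell/\epsilon$. The expected number of collisions is thus at most $b/2$. By Markov's inequality, both requirements hold with probability at least $1-\frac13-\frac12=\frac16$. Fix such a $v$.

*Verification.* Call $i$ *heavy* if more than $g/4$ pairs $(i,l)$ are collisions. By (3), the number of heavy modes is at most

$$\frac{4b}{g}\le\frac{16\sqrt2\,k^3r}{\epsilon\,g^{3/2}}\le g.$$

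Suppose every element of $Q'$ is far from more than $g$ elements of $Q'$. Then $|Q'|>g$, so we can choose a non-heavy $j\in Q'$, and then a non-heavy $i\in Q'$ far from $j$.

Every covered pair in $Q'$ is a collision. Hence, for at least $|Q'|-g/2>g/2$ elements $l\in Q'$, both $(i,l)$ and $(j,l)$ are uncovered. Since $|(G_i-G_j)d_{ij}|>\epsilon$, the triangle inequality shows that $d_{ij}$ splits one of these two pairs for each such $l$. So $d_{ij}$ splits more than $g/2$ uncovered pairs, a contradiction. ∎

The proof is constructive. It requires at most $k^2$ singular vectors, a greedy selection, and on average at most six random draws, each of which can be checked before it is applied.

The parameters of the mode detection phase are

$$\delta_0=\frac{(1-\lambda)\nu^H}{4M\Gamma},\qquad c_*=\min\Big\{\delta_0^2,\frac{\epsilon^2}{2^{13}M^2}\Big\},\qquad k_*=\frac{c_*}{\delta^2},\qquad \bar k=\Big\lfloor\frac{k_*}{32}\Big\rfloor.$$

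Note that $\bar k\ge1$ implies $\delta\le\delta_0$. At a state $x_0\ne0$, we use Lemma III.3 with

$$a_i=F_ix_0/|x_0|,\qquad r=4M\delta,\qquad g=k(k/k_*)^{1/5}.\tag{4}$$

These values satisfy (3) by the choice of $c_*$.

### C. Stabilization phase

A *trial* of mode $j$ is a block in which $u=K_jx$ is applied for $H$ steps. A trial starting at time $t$ *passes* if

$$|x(t+H)|\le\nu^H|x(t)|,$$

and *fails* otherwise. A failure counts against all modes close to $j$, unless $\delta$ is so large that $\bar k=0$. In that case, the controller simply tries the gains one by one.

**Algorithm 1 (Data-driven switched controller).** Set $S=\mathcal P$ and repeat the following *round*.

1. If $\bar k=0$, pick $j\in S$, set $\mathcal E=\{j\}$, and go to Step 4.
2. *Mode detection.* Pick $Q\subseteq S$ with $k=\min\{|S|,\bar k\}$ elements, and let $x_0$ be the current state.
   - If $x_0=0$, apply zero input for $T$ steps and set $S=\varnothing$.
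   - Otherwise, take $v$ from Lemma III.3 with (4), apply $U=|x_0|v$, and stack the next $T$ states in $Y$. Remove from $S$ every $i$ with $|Y-F_ix_0-G_iU|>2M\delta|x_0|$.
3. If $Q\cap S=\varnothing$, go to Step 5. Otherwise, pick $j\in Q\cap S$ that is far from the fewest elements of $Q\cap S$. Let $\mathcal E$ be the set of modes close to $j$.
4. *Stabilization.* Run trials of $j$ until one fails. Then remove $\mathcal E$ from $S$.
5. If $S=\varnothing$, reset $S=\mathcal P$.

A *sweep* consists of the rounds from one initialization of $S$ up to the next reset, if there is one. Online, the controller stores only sets of mode indices and the measurements of the current block.

## IV. Stability analysis of the closed-loop system

Let $N(s,t)$ be the number of integers $t'$ with $s<t'<t$ and $\sigma(t')\ne\sigma(t'-1)$. Our only condition on the switching signal is that of [4].

**Assumption 2 (Average dwell time).** There are $\tau>0$ and $N_0\ge0$ such that $N(s,t)\le N_0+(t-s)/\tau$ for all $s\le t$.

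We write

$$R=R(p,\delta)=1+\delta^2p+\Lambda,\qquad \Lambda=\ln\Big(1+\frac{\ln p}{\ln(\mathrm e+1/(\delta^2p))}\Big).$$

The analysis rests on two facts. A sweep has few rounds, and it can end only because of a switch or a large disturbance.

**Lemma IV.1 (Length of a sweep).** There is a constant $C_0$ such that, for any $\sigma$ and $w$, every sweep has at most $R_0:=C_0R$ rounds.

*Proof.* It suffices to count completed rounds, since at most one round never ends. If $\bar k=0$, each of them removes a mode, and $p<32\delta^2p/c_*$.

Let $\bar k\ge1$. A completed round leaves at most $k(k/k_*)^{1/5}$ elements of $Q$ in $S$ before Step 5. This is clear if Step 2 leaves none. Otherwise, the elements of $Q\cap S$ after Step 2 satisfy $|f_i(v)-f_l(v)|\le4M\delta=r$. Step 4 keeps only those far from $j$, so Lemma III.3 gives the bound.

While $|S|>\bar k$, each round therefore removes at least $\bar k/2\ge k_*/128$ modes. There are at most $128\delta^2p/c_*$ such rounds.

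Afterwards, $Q=S$ and $|S|\le k_0:=\min\{p,\bar k\}$. Each round replaces $\phi=|S|/k_*$ by a number at most $\phi^{6/5}$. The set $S$ is empty once $\phi<1/k_*$, which happens within $\ell$ further rounds if

$$(6/5)^\ell>\frac{\ln k_*}{\ln(k_*/k_0)}=1+\frac{\ln k_0}{\ln(k_*/k_0)}.$$

Since $k_*/k_0\ge\max\{32,c_*/(\delta^2p)\}$ and $c_*\le1$, we have $\mathrm e+1/(\delta^2p)\le(2/c_*)\,k_*/k_0$. Hence

$$\ln\big(\mathrm e+1/(\delta^2p)\big)\le\big(1+\ln(2/c_*)\big)\ln(k_*/k_0).$$

Together with $k_0\le p$, this shows that a constant multiple of $1+\Lambda$ rounds suffices. ∎

Let $\delta'=\min\{\delta,\delta_0\}$. We call a block *quiet* if $\bar w<\delta'|x_0|$. In particular, a quiet block has $x_0\ne0$.

**Lemma IV.2 (The active mode is retained).** If $\sigma$ is constant during a sweep and all of its blocks are quiet, then the sweep does not end.

*Proof.* Let $\sigma\equiv i$. We show that $i$ stays in $S$. By Lemma III.2(ii), Step 2 does not remove it. Step 4 removes it only if a trial fails while $i\in\mathcal E$.

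If $\bar k=0$, then $i\in\mathcal E$ means $j=i$. By (2), the final state of the trial has norm at most

$$\Big(\Gamma\lambda^H+\frac{\Gamma\delta_0}{1-\lambda}\Big)|x_0|\le\nu^H|x_0|.$$

If $\bar k\ge1$, then $i$ and $j$ are close and $\delta\le\delta_0$. Lemmas III.1 and III.2(ii) bound the final state by $(c_1\rho^H+2M\delta_0)|x_0|\le\nu^H|x_0|$. In both cases the trial passes. ∎

We can now state the main result.

**Theorem IV.3 (Exponential ISS under hidden switching).** Let the data have radius $\delta\in(0,2\Gamma]$ and satisfy Assumption 1, and let $\zeta\in(\lambda,1)$. There is $C>0$, depending only on $\lambda,\Gamma,\zeta$, with the following property. If Assumption 2 holds with

$$\tau\ge C\,R(p,\delta),\tag{5}$$

then every solution of (1) under Algorithm 1 satisfies, for all $t\in\mathbb N$,

$$|x(t)|\le \mathrm e^{C(N_0+1)R(p,\delta)}\Big(\zeta^t|x(0)|+\frac1\delta\max_{s<t}|w(s)|\Big).\tag{6}$$

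*Proof.* Let $0=t_0<t_1<\cdots$ be the starting times of the blocks. Fix $t$, let $t_k\le t<t_{k+1}$, and put $W=\max_{s<t}|w(s)|$, with $W=0$ if $t=0$. Let $l\le k$ be the least index such that blocks $l,\dots,k-1$ are all quiet.

By Lemma IV.2, each sweep contained in $[t_l,t_k)$ has a switch in its interior. So at most $N(t_l,t)+2$ sweeps meet this interval. Each round has at most two blocks that are not passed trials. By Lemma IV.1, the interval therefore contains at most $2R_0(N(t_l,t)+2)$ such blocks.

By Lemma III.2(i), a quiet block multiplies $|x|$ by at most $2M$. A passed trial multiplies it by at most $\nu^H$. With $\kappa=2M\nu^{-L}$, it follows that

$$|x(t_k)|\le\kappa^{2R_0(N(t_l,t)+2)}\,\nu^{t_k-t_l}|x(t_l)|.$$

Lemma III.2(i) and causality also give $|x(t)|\le M(|x(t_k)|+W)$. For $C$ large enough, (5) implies $\kappa^{2R_0/\tau}\le\zeta/\nu$. Using Assumption 2 and $t-t_k\le L$, we obtain

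$$|x(t)|\le\kappa^{2R_0(N_0+2)+1}\,\zeta^{t-t_l}|x(t_l)|+MW.$$

If $l=0$, then $\zeta^{t-t_l}|x(t_l)|=\zeta^t|x(0)|$. Otherwise block $l-1$ is not quiet, so $|x(t_{l-1})|\le W/\delta'$ and $|x(t_l)|\le2MW/\delta'$. Since $1\le1/\delta'\le2\Gamma/(\delta_0\delta)$, both cases yield (6) after enlarging $C$. ∎

For $w=0$, the state converges exponentially to the origin, without the residual term of [1, Thm. IV.1]. If $\delta\le p^{-1/2-\alpha}$, then $R\le2+\ln(1+1/(2\alpha))$. For fixed $N_0$, neither the dwell time nor the overshoot then depends on $p$, $n$ or $m$. We have not optimized $C$, and we do not claim that (5) is numerically weaker than the condition of [1] on every instance.

**Remark IV.4 (Exact data of low rank).** In [1], the modes are constant, $q_i=0$, $w=0$, and (2) holds on the whole affine set $\{Z:X^i_+=ZD^i\}$. The radius may be large, but detection takes at most $n+m$ steps. A count of this order is available here without controllability or incompatibility.

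Run Algorithm 1 with $\bar k=0$. After Step 4, also remove each $i$ for which no matrix reproduces both the data of mode $i$ and the transitions recorded in the current sweep. This is the compatibility test of [1], and it preserves Lemma IV.2.

When a round begins, some $Z$ consistent with the data of $j$ reproduces the record. By (2), $Z$ cannot reproduce a failed trial of $j$. Suppose a completed round does not enlarge the span of the recorded vectors $(x,u)$. Every matrix reproducing the old record agrees with $Z$ on this span, so none reproduces the new record, and $S$ becomes empty. Thus a sweep has at most $\min\{p,n+m+1\}$ rounds. In this setting, Theorem IV.3 holds with that number in place of $R$. •

## V. Worst-case examples

This section shows that each term of $R$ is needed. A *controller* is now any deterministic causal rule, with unrestricted memory and input size. The states are generated first and the mode is chosen afterwards, a standard device that is used for unknown linear systems in [16].

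**Theorem V.1 (Necessity of the dwell-time order).** There is an absolute $c>0$ such that the following hold for all $p\ge2$ and $0<\delta\le1/9$. In both parts $w=0$, and the data have radius $\delta$ and satisfy Assumption 1 with $\lambda=1/2$, $\Gamma=3$ and $P_i=I$.

(i) *Drifting modes.* There are data with $n,m\le p$ such that, under every controller, (1) has an unbounded solution whose switching signal satisfies Assumption 2 with $\tau=cR(p,\delta)$ and $N_0=8$.

(ii) *Constant modes.* Suppose $J=\lfloor\delta^2p/2\rfloor\ge1$. There are data with $n=1$, $m=p$ such that, under every controller, some system with constant modes and switches at least $J$ steps apart has the solution $x(t)=2^t$ for $0\le t\le Jp/2$.

*Proof.* We specify nominal models $Z_i$ and take $D^i=I$, $X^i_+=Z_i$, $q_i=\delta$. Modes are repeated if fewer than $p$ are listed. All models below satisfy

$$\|Z_i\|\le\sqrt5+1/8,\qquad\|K_i\|\le2,\qquad\|A_i+B_iK_i\|\le1/4.$$

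Thus $\Sigma_i$ is the full ball of radius $\delta$ about $Z_i$. Assumption 1 holds because $\sqrt5\,\delta\le1/4$.

*Example 1: the constant term.* Take the two modes $x^+=2x\pm u$, with gains $\mp2$. At every step, one of them gives $|x^+|\ge2|x|$. This yields an unbounded solution with $\tau=1$.

*Example 2: the term $\delta^2p$.* Take $x^+=2x+u_i$, with $u\in\mathbb R^p$ and $K_i=-2e_i$. Let $u(t)$ be the inputs that the controller produces on observing $x(t)=2^t$. Divide time into windows of length $J$. For a given window, let $\Pi$ be the orthogonal projector onto the span of its inputs. Then

$$\sum_{i=1}^p|\Pi e_i|^2=\operatorname{rank}\Pi\le J.$$

If $J=\lfloor\delta^2p\rfloor\ge1$, some $i$ has $|\Pi e_i|\le\delta$. The pair $A=2$, $B=(e_i-\Pi e_i)^\top$ belongs to $\Sigma_i$, and $Bu(t)=0$ on the window. Hence $x(t)=2^t$ solves (1), with $\tau=\lfloor\delta^2p\rfloor$.

If instead $J=\lfloor\delta^2p/2\rfloor$, every set of at least $p/2$ modes contains such an $i$. We can then use a new mode in each of the first $\lfloor p/2\rfloor+1$ windows. Each mode receives a single matrix pair, which proves (ii).

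*Example 3: the term $\Lambda$.* Let $p\ge8$, and put

$$k=\lfloor p/4\rfloor,\qquad\delta_1=\min\{\delta,k^{-1/2}\},\qquad a=\ln\frac{64}{\delta_1^2k}\ge4.$$

Let $J$ be the largest integer with $2^{21}24^Ja\le\ln k$, and suppose $J\ge1$. Define

$$\eta=\exp\big(-(3/2)^Ja\big),\qquad h=2^{18}16^J,\qquad b=\lceil h/\eta\rceil.$$

Since $\ln(2h)\le16(3/2)^J$, we have $\ln b\le5(3/2)^Ja$, and so $h\ln b\le\ln k$. In particular, $b\le k$ and $\binom bh\le k$.

The state is $(z,y)\in\mathbb R\times\mathbb R^k$, and $u\in\mathbb R^k$. We use the following modes, at most $3k+1\le p$ in total.

| Type | One mode for each | $z^+$ | $y^+$ |
|---|---|---|---|
| Search | $i\in\{1,\dots,k\}$ | $2z+u_i$ | $u/8$ |
| Shift | cyclic shift $\Theta$ of the coordinates | $0$ | $\Theta y/4$ |
| Sum | $h$-element set $\mathcal I\subseteq\{1,\dots,b\}$ | $\frac1{4\sqrt h}\sum_{i\in\mathcal I}y_i$ | $0$ |
| Idle | (single mode) | $z/4$ | $0$ |

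Search mode $i$ has the feedback $u=-2ze_i$, and the other modes have gain zero. A controller can reduce $z$ by acting on many search modes at once. However, its input is then stored in $y$, and two switches can return it to $z$ with a large gain.

Starting from $z\ne0$, we construct a *cycle* that lasts at least $J$ steps, has at most four switching instants, and multiplies $|z|$ by at least $3/2$.

The cycle begins with up to $J$ search steps. We keep a set $V$ of search modes consistent with these steps, initially of size $k$, and write $\phi=\delta_1^2|V|\le1$. Given the input $u$, at least half of the $i\in V$ satisfy $|u_i|\le|u|\sqrt{2/|V|}$. This range of values is covered by

$$\lceil2\sqrt2/\sqrt\phi\,\rceil\le4/\sqrt\phi$$

closed intervals of length $\delta_1|u|$. One of them contains $u_i$ for at least $|V|\sqrt\phi/8$ indices $i\in V$. Replace $V$ by these indices. The new value $\phi^+$ satisfies $\phi^+/64\ge(\phi/64)^{3/2}$. Consequently, $|V|/k\ge\phi\ge\eta$ throughout the search.

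Next choose $i_0$ in the new set $V$, and let $z^+=2z+u_{i_0}$ and $y^+=u/8$. For every $i\in V$, we have $|u_{i_0}-u_i|\le\delta|u|$. So some element of $\Sigma_i$ generates this transition: for $u\ne0$, add $(u_{i_0}-u_i)u^\top/|u|^2$ to the first row of $B_i$.

If possible, choose $i_0$ so that $|z^+|\ge\frac32|z|$. If this is possible $J$ times in a row, the cycle ends there. Otherwise, we reach a step at which $|2z+u_i|<\frac32|z|$ for all $i\in V$. These $u_i$ then have a common sign and magnitude greater than $|z|/2$. We complete this step with any $i_0\in V$ and stop the search.

By averaging, some cyclic interval of $b$ coordinates contains at least $b\eta\ge h$ elements of $V$. Apply the shift mode that moves this interval to $\{1,\dots,b\}$. Then apply the sum mode that selects $h$ of these elements. The first state coordinate now has magnitude at least

$$\frac1{4\sqrt h}\cdot h\cdot\frac14\cdot\frac18\cdot\frac{|z|}2=2\cdot4^J|z|,$$

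where $z$ is its value before the last search step. We finish the cycle with $J$ idle steps, which leaves magnitude at least $2|z|$. The input has no effect in the shift, sum and idle modes.

In either case, we assign one element of the final set $V$ to all search steps of the cycle. This is legitimate because the controller sees only the states. Repeating the cycle gives an unbounded solution. An interval $(s,t)$ meets at most $2+(t-s)/J$ cycles, so Assumption 2 holds with $\tau=J/4$ and $N_0=8$.

*Combining the examples.* For $p\ge8$, we have $\ln k\ge\frac14\ln p$ and $a\le8\ln(\mathrm e+1/(\delta^2p))$. The maximality of $J$ in Example 3 therefore gives

$$24^{J+1}>2^{-26}(\mathrm e^\Lambda-1).$$

Thus $\Lambda$ is at most an absolute multiple of $J$ when $J\ge1$. It is bounded when $J<1$ or $p<8$. The largest dwell time among the applicable examples is therefore at least $c(1+\delta^2p+\Lambda)$, which proves (i). ∎

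These examples remain admissible when $\lambda$, $\Gamma$ or $\delta$ is increased. Moreover, $R(p,\delta)$ has order $p$ for $1/9\le\delta\le2\Gamma$. So, for fixed $\lambda\ge1/2$ and $\Gamma\ge3$, condition (5) is optimal up to a constant factor over the class (1), for all $p$ and $\delta$. Since $P_i=I$ in the examples, a controller that observed $\sigma$ would tolerate arbitrary switching. The entire dwell time is due to the switching being hidden. In Example 3, the doubly logarithmic term becomes visible only for extremely large $p$.

For constant modes, part (ii) is a statement about transients and does not assert instability. When $\delta^2p$ is large, a dwell time of about $\delta^2p/2$ forces an overshoot of $\exp(\Omega(\delta^2p^2))$. Under (5), with $N_0$ fixed, the overshoot is $\exp(O(R))$.

## VI. Conclusions

Given data that are informative for uniform stabilization, with a fixed decay rate and fixed matrix bounds, an average dwell time of order $R(p,\delta)$ suffices for exponential ISS under hidden switching. The data may be noisy and compatible with several modes, and switches may interrupt mode detection. For $\lambda\ge1/2$ and $\Gamma\ge3$, this order is optimal in the worst case over deterministic controllers and modes that drift within the consistent sets. The optimal dwell time for constant modes, where a controller can keep refining its models, is not determined here. Output measurements and practical values of the constants are also left open.
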